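# Root-$N$ Inference with Convolutional Maximum Mean Discrepancy for Singular Models and Arbitrary Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum convolutional maximum mean discrepancy estimator fits a latent parametric model to data observed with additive noise. Its known central limit theorem requires a unique interior parameter and a nonsingular Hessian, which excludes overfitted mixtures. We remove these requirements for all compact models that depend quasianalytically on their parameter. The estimator recovers the latent density in total variation at the rate $N^{-1/2}$, uniformly and without a logarithmic factor. Its error converges in law to the projection of a Gaussian element on a cone. If the latent tails are exponential, the noise law can be arbitrary. Quasianalyticity is the exact threshold among Denjoy–Carleman classes: every other class contains identifiable one-parameter models in which all estimators converge arbitrarily slowly. For observation-specific noise, we give an estimator whose constants do not depend on the noise laws, with matching lower bounds for Gaussian noise.

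**Key Words**: Deconvolution; Heteroscedastic noise; Maximum mean discrepancy; Quasianalytic class; Resolution of singularities; Singular model.

## 1 Introduction

Additive noise hides the fine structure of a distribution, and without a model that structure may be recoverable only at a logarithmic rate. A parametric model is expected to restore the usual accuracy. Vashistha et al. (2026a) pursue this by matching noisy simulations to the data in the convolutional maximum mean discrepancy, convMMD. Their main result has two parts. Their Theorem 5 bounds the error of the estimator by $O(N^{-1/2})$ in convMMD itself. Their Theorem 6 gives asymptotic normality when the true parameter is unique and interior and the Hessian is positive definite. They work with noise that has finite variance and an almost everywhere nonzero characteristic function.

These results leave a gap. Since convMMD compares laws after two rounds of smoothing, a bound in it need not give a rate for the latent density. The central limit theorem gives one, but not where mixture components merge or weights vanish, and not uniformly near such points. Mixtures are the main latent models in applications of the method.

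*Our idea: Study the directions in which two model densities can differ.* Smoothing is hard to undo because normalized differences of densities can escape to ever higher frequencies. We show that in a quasianalytic model they stay in a compact set, however singular the parametrization. An injective continuous linear map is bounded below on such a set.

*Theoretical properties.* We prove the following.

1. Noise costs only a constant. On the model, convMMD is equivalent to the total variation distance between the latent laws (Theorem 1).
2. Root-$N$ inference at every parameter. The estimator satisfies a finite-sample oracle inequality for the latent density (Theorem 2). It has a limit law everywhere, which is the known sandwich law at regular points (Theorem 3).
3. The smoothness condition is sharp. Without quasianalyticity, no rate holds for any estimator (Theorem 4).
4. Optimal use of heteroscedastic data. One bandwidth per observation gives a bound for every sequence of noise laws (Theorem 5). For Gaussian noise it is matched by a lower bound for every pair of parameters and every functional (Theorem 6).

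*Related work.* Oracle inequalities in MMD are due to Briol et al. (2019) and Chérief-Abdellatif and Alquier (2022), and we reuse their argument. Later work on convMMD obtains polynomial or logarithmic nonparametric rates (Vashistha et al., 2026b). Farahi and Vashistha (2026) replace the known noise law by an audit sample.

Singular models have been studied most closely for noise-free mixtures (Ho and Nguyen, 2016; Heinrich and Kahn, 2018), including with MMD estimators (Wei et al., 2023). The control of Gaussian mixtures by finitely many moments is developed by Belkin and Sinha (2010), Kalai et al. (2010), Wu and Yang (2020) and Doss et al. (2023). The closest rate result we know is Corollary 7.2 of arXiv:2612.46005. It gives a uniform parametric $L^2$ rate for a moment estimator of location-scale Gaussian mixtures. Our results need no mixture structure, and the noise need have no moments.

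The factorization behind our key lemma is the one Watanabe (2009) uses for the log-likelihood ratio in analytic models. We apply it to pairs of densities, using the quasianalytic resolution theorem of Bierstone and Milman (2004). For analytic inverse problems, Cârstea (2026) derives Hölder stability from uniqueness, and Alberti et al. (2026) use limits of secants under an injective derivative. Cone limits for likelihood methods go back to Chernoff (1954); see also Drton (2009) and Le et al. (2026). Meister (2007) deconvolves using only frequencies near zero, and Delaigle and Meister (2008) weight observations according to their noise laws.

*Scope.* The dimension and the model are fixed, and the noise laws are known. We analyse global minimizers, and our constants are not explicit. We assume more smoothness than the two derivatives used by Vashistha et al. (2026a); Theorem 4 shows that this is the price of dropping their Hessian condition. All proofs are in the Supplementary Material.

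## 2 Method

### 2.1 Background

Let $k$ be a continuous characteristic kernel on $\mathbb R^d$ with $k(x,x)\le K$ and reproducing kernel Hilbert space $\mathcal H$. For a finite signed measure $\nu$, write $\|\nu\|_1$ for its total variation norm, $\varphi_\nu$ for its Fourier transform, and $\mu_\nu=\int k(\cdot,x)\,d\nu(x)$. Then $\|\mu_\nu\|_{\mathcal H}\le K^{1/2}\|\nu\|_1$. Since $k$ is characteristic, $\mu_\nu=0$ and $\nu(\mathbb R^d)=0$ imply $\nu=0$. We identify densities with measures. For a noise law $m$, set
$$
\mathrm{MMD}(P,Q)=\|\mu_P-\mu_Q\|_{\mathcal H},\qquad \mathrm{convMMD}(p,q,m)=\mathrm{MMD}(p*m,q*m).
$$

We observe $\widetilde W_i=W_i+U_i$ for $i=1,\dots,N$, where $W_i\sim p$ and $U_i\sim m$ are all independent. Let $P_N$ be the empirical law of the observations. The estimator of Vashistha et al. (2026a) is a measurable choice of
$$
\widehat\theta_N\in\arg\min_{\theta\in\Theta}\mathrm{MMD}(P_N,q_\theta*m).
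$$
Throughout, $\lambda_\gamma=1+\{2\log(1/\gamma)\}^{1/2}$ for $0<\gamma<1$.

### 2.2 Latent models and noise

A *weight sequence* is a nondecreasing log-convex sequence $M=(M_n)_{n\ge0}$ with $M_0=1$ and $\sup_{n\ge1}(M_{n+1}/M_n)^{1/n}<\infty$. The Denjoy–Carleman class $C^M$ consists of the smooth functions whose derivatives of order $n$ are locally bounded by $CA^nn!M_n$, for some $C$ and $A$.

*Assumption 1 (Model of class $M$).* The set $\Theta\subset\mathbb R^{d_\theta}$ is compact and semialgebraic, meaning that membership is determined by the signs of finitely many polynomials. The $q_\theta$, $\theta\in\Theta$, are probability densities on $\mathbb R^d$ and do not all define the same law. For some open $O\supset\Theta$, the function $q_\theta(x)$ extends to $O\times\mathbb R^d$, is measurable in $x$ and smooth in $\theta$, and satisfies
$$
|\partial_\theta^\alpha q_\theta(x)|\le A^{|\alpha|}\,|\alpha|!\,M_{|\alpha|}\,g(x)\quad\text{for all multi-indices }\alpha, \tag{1}
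$$
where $A\ge1$ and $g>0$ is integrable.

*Assumption 2 (Quasianalyticity).* $\sum_{n\ge0}M_n/\{(n+1)M_{n+1}\}=\infty$.

The main case is $M_n=1$. By Cauchy's estimates, it holds if $q_\theta(x)$ extends holomorphically to a fixed complex neighbourhood of $\Theta$ and is dominated there by an integrable function. The Gevrey sequences $M_n=(n!)^\epsilon$, $\epsilon>0$, violate Assumption 2. Neither identifiability nor a rank condition is imposed.

*Assumption 3 (Noise or tails).* Either $\{t:\varphi_m(t)\ne0\}$ is dense in $\mathbb R^d$, or $\int e^{a|x|}g(x)\,dx<\infty$ for some $a>0$.

The first alternative is weaker than requiring $\varphi_m\neq0$ almost everywhere. The second places no restriction on $m$.

*Remark 1.* Without a tail condition, the first alternative cannot be weakened. If $\varphi_m$ vanishes on an open ball, take a real Schwartz function $v\ne0$ with $\varphi_v$ supported in that ball and its reflection. The densities $(|v|+\theta v)/\|v\|_1$, $|\theta|\le1$, satisfy Assumptions 1 and 2 and all have the same convolution with $m$.

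We measure errors in the Banach space $B$ with norm
$$
\|v\|_g=\operatorname*{ess\,sup}_x|v(x)|/g(x).
$$
This norm controls total variation, since $\|v\|_1\le\|g\|_1\|v\|_g$.

### 2.3 Properties

Let $\mathcal S$ be the closure in $B$ of the normalized secants
$$
(q_\theta-q_{\theta'})/\|q_\theta-q_{\theta'}\|_g,\qquad \theta,\theta'\in\Theta,\quad q_\theta\ne q_{\theta'}.
$$
For $p=q_{\theta^\star}$, the *tangent cone* $\mathcal C_p$ is the set of limits in $B$ of $(q_{\theta_n}-p)/s_n$, where $\theta_n\in\Theta$ and $0<s_n\to0$. It is a closed cone. The $\theta_n$ need not converge to $\theta^\star$.

**Lemma 1 (Compact secants).** *Under Assumptions 1 and 2:*

*(a) $\mathcal S$ is compact in $B$.*

*(b) For every $v\in\mathcal C_p$ and every sequence $0<t_n\to0$, there are $\theta_n\in\Theta$ with $(q_{\theta_n}-p)/t_n\to v$.*

**Theorem 1 (Equivalence of distances).** *Under Assumptions 1–3, there is $C_0<\infty$, depending on the model, $k$ and $m$, such that for all $\theta,\theta'\in\Theta$,*
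$$
C_0^{-1}\|q_\theta-q_{\theta'}\|_g\le \mathrm{convMMD}(q_\theta,q_{\theta'},m)\le K^{1/2}\|q_\theta-q_{\theta'}\|_1 .
$$

Theorem 1 says that deconvolution is Lipschitz on the model. A direct application of the Łojasiewicz inequality would give only some Hölder exponent. The exponent one is what preserves the rate.

### 2.4 Parameter estimation

Our first statistical result allows both misspecification and outliers.

**Theorem 2 (Generalization bound for the latent density).** *Let Assumptions 1–3 hold, and let the observations be independent with any common law $P$. With probability at least $1-\gamma$, for all $\theta\in\Theta$,*
$$
\|q_{\widehat\theta_N}-q_\theta\|_g\le 2C_0\{\mathrm{MMD}(P,q_\theta*m)+\lambda_\gamma(K/N)^{1/2}\}.
$$
*In particular, $\sup_{\theta^\star\in\Theta}E_{\theta^\star}\|q_{\widehat\theta_N}-q_{\theta^\star}\|_1\le CN^{-1/2}$. If $P=(1-\varepsilon)\,p*m+\varepsilon Q$ for arbitrary laws $p$ and $Q$, then with probability at least $1-\gamma$,*
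$$
\|q_{\widehat\theta_N}-p\|_1\le C\Big\{\inf_{\theta\in\Theta}\|q_\theta-p\|_1+\varepsilon+\lambda_\gamma N^{-1/2}\Big\}.
$$
*The constant $C$ depends only on the model, $k$ and $m$.*

Rates for parameters follow. Any inverse bound $\rho(\theta,\theta^\star)^\nu\le C\|q_\theta-q_{\theta^\star}\|_1$ for the noise-free model gives the rate $N^{-1/(2\nu)}$ in $\rho$ under noise.

For the limit law, write $Tv=\mu_{v*m}$. Let $\mathbb G$ be the centred Gaussian element of $\mathcal H$ with $\operatorname{var}\langle\mathbb G,f\rangle_{\mathcal H}=\operatorname{var}f(\widetilde W_1)$ for all $f\in\mathcal H$.

**Theorem 3 (Limit law at every parameter).** *Let Assumptions 1–3 hold and let $p=q_{\theta^\star}$ for any $\theta^\star\in\Theta$. Suppose that no nonzero element of $\mathcal H$ is constant $(p*m)$-almost everywhere. Then $\|\mathbb G-Tv\|_{\mathcal H}$ has an almost surely unique minimizer $V$ over $v\in\mathcal C_p$, and*
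$$
N^{1/2}(q_{\widehat\theta_N}-p)\xrightarrow{d}V\quad\text{in }B .
$$
*Suppose also that $\theta^\star$ is interior, that it is the only parameter representing $p$, and that the Hessian $H$ of $\theta\mapsto\mathrm{convMMD}^2(p,q_\theta,m)$ at $\theta^\star$ is positive definite. Then*
$$
N^{1/2}(\widehat\theta_N-\theta^\star)\xrightarrow{d}\mathcal N(0,H^{-1}\Sigma H^{-1}),
$$
*where $\Sigma=4\operatorname{cov}\{(T\dot q)(\widetilde W_1)\}$ and $\dot q=\nabla_\theta q_\theta|_{\theta^\star}$.*

The last statement is the conclusion of Theorem 6 of Vashistha et al. (2026a). The condition on $\mathcal H$ always holds for Gaussian kernels and their finite sums. In that case the elements of $\mathcal H$ are real-analytic and vanish at infinity, while $p*m$ has a density.

It is tempting to attribute the parametric rate to the finite dimension of $\Theta$. The next result shows that finite dimension, identifiability and infinite differentiability together are not enough.

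**Theorem 4 (Quasianalyticity is necessary).** *Let $M$ be a weight sequence violating Assumption 2. Let $m$ be any noise law on $\mathbb R$ with a density, and let $0<\epsilon_N\to0$. There is an identifiable model on $\Theta=[0,1]$ that satisfies Assumption 1, with $g$ a multiple of the standard normal density, and for which*
$$
\inf_{\widehat q}\sup_{\theta\in\Theta}E_\theta\|\widehat q-q_\theta\|_1\ge\epsilon_N\quad\text{for all large }N .
$$
*The infimum is over all estimators based on $N$ noisy observations.*

Thus all models of class $M$ with exponential tails can be deconvolved at the rate $N^{-1/2}$ if and only if $M$ is quasianalytic. The failure is caused by the noise. The model in Theorem 4 is a Lipschitz curve in $L^1$, so clean data give the rate $\{(\log N)/N\}^{1/2}$ (Yatracos, 1985).

### 2.5 Observation-specific noise

The constant $C_0$ depends on $m$. We now quantify the effect of the noise scale and let each observation have its own noise law. Write $v_\alpha=\int x^\alpha v(x)\,dx$.

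**Lemma 2 (Moment order).** *Let Assumptions 1 and 2 hold, with $\int e^{a|x|}g<\infty$ for some $a>0$. There is a least integer $r\ge1$ such that, for some $C$,*
$$
\|v\|_g\le C\max_{1\le|\alpha|\le r}|v_\alpha|\quad\text{for all }v=q_\theta-q_{\theta'},\quad\theta,\theta'\in\Theta. \tag{2}
$$

Let $U_i\sim m_i$, where the $m_i$ are arbitrary known laws. Choose $l_i\ge1$ with $\mathrm{pr}(|U_i|\le l_i)\ge3/4$. Put $k_i(x,y)=\exp\{-|x-y|^2/(2l_i^2)\}$ and
$$
\widetilde\theta_N\in\arg\min_{\theta\in\Theta}\sum_{i=1}^N\mathrm{MMD}^2_{k_i}(\delta_{\widetilde W_i},q_\theta*m_i).
$$
When the pairs $(m_i,l_i)$ coincide, this is the estimator $\widehat\theta_N$ with a Gaussian kernel. Define
$$
N_j=\sum_{i=1}^Nl_i^{-2j},\qquad D_N(\theta,\theta')^2=\sum_{1\le|\alpha|\le r}N_{|\alpha|}\,\{(q_\theta-q_{\theta'})_\alpha\}^2 .
$$

**Theorem 5 (Uniformity over noise laws).** *Under the conditions of Lemma 2, there is a constant $C$ depending only on the model such that, for all $N$, all $(m_i,l_i)$ as above and all $\theta^\star\in\Theta$, with probability at least $1-\gamma$,*
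$$
D_N(\widetilde\theta_N,\theta^\star)\le C\lambda_\gamma,\qquad \|q_{\widetilde\theta_N}-q_{\theta^\star}\|_g\le C\lambda_\gamma N_r^{-1/2}.
$$

The number $N_j$ acts as the effective sample size for latent moments of order $j$. The next theorem shows that, for Gaussian noise, $D_N$ also limits every other procedure.

**Theorem 6 (Optimality).** *Let Assumptions 1 and 2 hold, with $\int e^{a|x|^2}g<\infty$ for some $a>0$, and put $\sigma_0=\max\{1,(2/a)^{1/2}\}$. Let $m_i=\mathcal N(0,\sigma_i^2I_d)$ and $l_i=\max(1,2d^{1/2}\sigma_i)$. Suppose that all $\sigma_i\ge\sigma_0$, or that $\sup_{\theta\in\Theta}\int g^2/q_\theta<\infty$. The following hold with $c,C>0$ depending only on the model.*

*(a) For every map $\psi$ from $\Theta$ to a space with metric $\rho$, every estimator $\widehat\psi$ and all $\theta,\theta'\in\Theta$,*
$$
\max_{\vartheta\in\{\theta,\theta'\}}\mathrm{pr}_\vartheta\big[\rho\{\widehat\psi,\psi(\vartheta)\}\ge\tfrac12\rho\{\psi(\theta),\psi(\theta')\}\big]\ge\tfrac14\exp\{-CD_N(\theta,\theta')^2\}.
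$$

*(b) If all $\sigma_i=\sigma\ge\sigma_0$, the minimax $L^1$ risk $R_N(\sigma)$ for the latent density satisfies*
$$
c\sigma^r\le\sup_NN^{1/2}R_N(\sigma)\le C\sigma^r .
$$

Theorem 5 confines $\widetilde\theta_N$ to a $D_N$-ball of constant radius about $\theta^\star$. By Theorem 6(a), no point of that ball can be distinguished from $\theta^\star$ with error probabilities tending to zero. In this two-point sense, one estimator is rate optimal for all functionals at all parameters.

## 3 Worked examples

### 3.1 Gaussian mixture model

Let $q_\theta=\sum_{j=1}^J\pi_j\mathcal N(b_j,\Sigma_j)$ on $\mathbb R^d$. The weights range over the closed simplex, the means over a closed ball, and the eigenvalues of the $\Sigma_j$ over a compact interval in $(0,\infty)$. On a small complex neighbourhood of this parameter set, the real parts of the $\Sigma_j^{-1}$ are uniformly positive definite. Hence $q_\theta(x)$ is holomorphic there and bounded by $Ce^{-c|x|^2}$. Assumptions 1–3 therefore hold for every noise law, with no separation of components and no lower bound on the weights.

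**Proposition 1.** *For this model, $r\le4J-2$ in every dimension.*

*Example 1.* Take $q_\theta=\{\mathcal N(-\theta,1)+\mathcal N(\theta,1)\}/2$ with $|\theta|\le1$ and $\theta^\star=0$, and use a Gaussian kernel. The Hessian is zero. With $\phi$ the standard normal density, $q_\theta-q_0=\theta^2\phi''/2+O(\theta^4)$ in $B$, so $\mathcal C_p$ is a half-line. For every $m$, Theorem 3 gives
$$
N^{1/2}\widehat\theta_N^{\,2}\xrightarrow{d}\max\{0,\langle\mathbb G,f\rangle_{\mathcal H}\}/\|f\|_{\mathcal H}^2,\qquad f=T\phi''/2 .
$$

### 3.2 Error-in-variables regression

Let $Y=\beta_0+\beta_1X+\varepsilon$, where $X$ follows a Gaussian mixture and $\varepsilon$ is an independent centred normal variable. Restrict the coefficients, means and variances to compact intervals, with the variances bounded away from zero. Then $(X,Y)$ follows a bivariate Gaussian mixture whose means and covariances are polynomials in the parameters, so Assumptions 1–3 hold.

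The coefficients $\beta_0$ and $\beta_1$ are smooth functions of the first two moments of $(X,Y)$. By Theorem 2 they are estimated at the uniform rate $N^{-1/2}$, even if the covariate mixture is overfitted and both variables carry Cauchy noise. Theorem 3 and the delta method give their joint limit law.

## 4 Discussion

For quasianalytic models, the minimum convMMD estimator has the parametric rate for the latent density and a limit law at every parameter. No larger Denjoy–Carleman class beyond the quasianalytic ones allows any rate. Our results do not give confidence sets based on the limit law, since the cone $\mathcal C_p$ can change discontinuously with $p$. They also do not show that stochastic gradient descent finds the global minimizer, or how the constants grow with the dimension.

# Supplementary Material

## S1 Proofs of theoretical results

We use three known results.

**(R) Resolution of singularities.** *Let $M$ satisfy Assumption 2. Let $f_1,\dots,f_s\in C^M(\Omega)$, with $\Omega\subset\mathbb R^n$ open, and let $E\subset\Omega$ be compact. There are finitely many smooth maps $\pi:(-2,2)^n\to\Omega$ such that the sets $\pi([-1,1]^n)$ cover $E$, and each $f_j\circ\pi$ is either identically zero or a monomial times a nowhere vanishing continuous function.*

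This is the local form of Theorem 5.12 of Bierstone and Milman (2004); the analytic case is Hironaka's theorem. It is applied, on each component of $\Omega$, to the product of those $f_j$ that are not identically zero there. The compact cubes exist because blow-ups are proper. In a quasianalytic class, each factor of a monomial times a unit has the same form.

**(H) Concentration.** *If $\xi_i$ are independent elements of a separable Hilbert space with $\|\xi_i\|\le a_i$, then with probability at least $1-\gamma$,*
$$
\Big\|\sum_i(\xi_i-E\xi_i)\Big\|\le\lambda_\gamma\Big(\sum_ia_i^2\Big)^{1/2}.
$$

Indeed, the mean of the left side is at most $(\sum a_i^2)^{1/2}$, and McDiarmid's inequality applies with differences $2a_i$.

**(U) Unique maxima** (Kim and Pollard, 1990, Lemma 2.6). *Let $Z$ be a Gaussian process with continuous paths on a compact metric space, with $\operatorname{var}\{Z(s)-Z(t)\}>0$ for $s\ne t$. Almost surely, $Z$ has only one maximizer.*

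Write $\mathcal K=\{tv:t\ge0,\ v\in\mathcal S\}$. This closed cone contains all differences $q_\theta-q_{\theta'}$ and all tangent cones. Its elements integrate to zero.

### Proof of Lemma 1

*Step 1: factorization.* Let $F$ be either $F(\theta,\theta')=q_\theta-q_{\theta'}$ on $O\times O$, or $F(\theta)=q_\theta-p$ on $O$. By (1) and Taylor's theorem, $F$ is a $C^\infty$ map into $B$.

The formula $\|v\|_*^2=\int v^2/g$ defines a second norm on $B$, with $\|v\|_*^2\le\|g\|_1\|v\|_g^2$. Put $f=\|F\|_*^2$. Log-convexity gives $M_jM_{n-j}\le M_n$. Leibniz's rule and dominated convergence then give, for $|\alpha|=n$,
$$
|\partial^\alpha f|\le4\|g\|_1A^n\sum_{j=0}^n\binom nj j!\,(n-j)!\,M_jM_{n-j}\le4\|g\|_1(2A)^nn!\,M_n .
$$
Thus $f\in C^M$.

Consider a map $\pi$ from (R) for which $f\circ\pi\not\equiv0$. Since $f\ge0$, we have $f\circ\pi(u)=e(u)u^{2\beta}$ for a multi-index $\beta$ and a continuous $e>0$. We claim that
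$$
F\circ\pi(u)=u^\beta G(u),\qquad G\text{ smooth, }B\text{-valued and nowhere zero}. \tag{S1}
$$

Suppose that $F\circ\pi=u^{\beta'}G_1$ with $G_1$ smooth and $\beta'\le\beta$. This holds for $\beta'=0$. Then $\|G_1(u)\|_*^2=e(u)u^{2(\beta-\beta')}$ off the coordinate hyperplanes, and hence everywhere by continuity. If $\beta'_j<\beta_j$, it follows that $G_1=0$ on $\{u_j=0\}$. Therefore
$$
G_1(u)=u_j\int_0^1(\partial_jG_1)(u_1,\dots,tu_j,\dots)\,dt .
$$
The integral is a smooth $B$-valued map, so we may increase $\beta_j'$ by one. After finitely many steps $\beta'=\beta$, and then $\|G\|_*^2=e>0$. This proves (S1).

*Step 2: part (a).* Use the first choice of $F$, with $E=\Theta\times\Theta$. By (S1), every normalized secant equals $\pm G(u)/\|G(u)\|_g$, for one of finitely many maps $G$ and some $u$ in a compact cube. These values form a compact set.

*Step 3: part (b).* Use the second choice of $F$. Apply (R), with $E=\Theta$, to $f$ together with the polynomials defining $\Theta$. The case $v=0$ is trivial, so let $v=\lim F(\theta_n)/s_n\ne0$.

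After passing to a subsequence, we may assume the following: $F(\theta_n)\ne0$; $\theta_n=\pi(u^{(n)})$ for a single $\pi$; $u^{(n)}\to u^{(\infty)}$ in the compact cube; and all $u^{(n)}$ have the same vector of signs in $\{-1,0,1\}^{d_\theta}$. Let $\eta\in\{-1,1\}$ be the common sign of $(u^{(n)})^\beta$. Since $F(\theta_n)\to0$, (S1) gives
$$
F\{\pi(u^{(\infty)})\}=0,\qquad v/\|v\|_g=\eta\,G(u^{(\infty)})/\|G(u^{(\infty)})\|_g .
$$

For $0<\tau\le1$, the point $u(\tau)=(1-\tau)u^{(\infty)}+\tau u^{(1)}$ has the same signs as $u^{(1)}$. Each defining polynomial therefore has the same sign at $\theta(\tau)=\pi\{u(\tau)\}$ as at $\theta_1$, so $\theta(\tau)\in\Theta$. Moreover, $F\{\theta(\tau)\}$ is a positive multiple of $\eta G\{u(\tau)\}$. Its norm is continuous on $[0,1]$ and vanishes only at $\tau=0$.

For large $n$, the intermediate value theorem gives $\tau_n$ with $\|F\{\theta(\tau_n)\}\|_g=t_n\|v\|_g$. Necessarily $\tau_n\to0$, and hence $F\{\theta(\tau_n)\}/t_n\to v$. ∎

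### Proof of Theorem 1

We have $\|Tv\|_{\mathcal H}\le K^{1/2}\|v\|_1$. This gives the upper bound and the continuity of $T$ on $B$.

We next show that $T$ is injective on $\{v\in B:\int v=0\}$. If $Tv=0$ for such a $v$, then $v*m=0$, so $\varphi_v\varphi_m=0$. Under the first alternative of Assumption 3, the continuous function $\varphi_v$ vanishes on a dense set. Under the second, $\varphi_v$ is real-analytic on $\mathbb R^d$, and it vanishes near the origin because $\varphi_m(0)=1$. In both cases $v=0$.

Thus $\|Tv\|_{\mathcal H}$ is continuous and positive on the compact set $\mathcal S$. Take $C_0^{-1}$ to be its minimum. ∎

### Proof of Theorem 2

The triangle inequality and the definition of $\widehat\theta_N$ give
$$
\mathrm{convMMD}(q_{\widehat\theta_N},q_\theta,m)\le2\,\mathrm{MMD}(P_N,q_\theta*m)\le2\,\mathrm{MMD}(P,q_\theta*m)+2\,\mathrm{MMD}(P_N,P).
$$
By (H), $\mathrm{MMD}(P_N,P)\le\lambda_\gamma(K/N)^{1/2}$ with probability at least $1-\gamma$. Theorem 1 gives the first claim, and integrating the tail bound gives the second. For the third, use
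$$
\mathrm{MMD}(P,q_\theta*m)\le K^{1/2}(\|p-q_\theta\|_1+2\varepsilon)
$$
and $\|q_{\widehat\theta_N}-p\|_1\le\|g\|_1\|q_{\widehat\theta_N}-q_\theta\|_g+\|q_\theta-p\|_1$. ∎

### Proof of Theorem 3

*Uniqueness.* We may assume $\mathcal C_p\ne\{0\}$. By Lemma 1(a) and Theorem 1, the set $\mathcal U=\{Tv/\|Tv\|_{\mathcal H}:v\in\mathcal C_p\cap\mathcal S\}$ is compact. For $f\in\mathcal U$,
$$
\min_{t\ge0}\|\mathbb G-tf\|^2_{\mathcal H}=\|\mathbb G\|^2_{\mathcal H}-\big[\max\{0,\langle\mathbb G,f\rangle_{\mathcal H}\}\big]^2 .
$$
If $\max_{f\in\mathcal U}\langle\mathbb G,f\rangle_{\mathcal H}\le0$, the only nearest point of $T\mathcal C_p$ to $\mathbb G$ is zero. Otherwise the nearest points are $\langle\mathbb G,f\rangle_{\mathcal H} f$ for the maximizers $f$.

For $f\ne f'$, the hypothesis on $\mathcal H$ gives
$$
\operatorname{var}\langle\mathbb G,f-f'\rangle_{\mathcal H}=\operatorname{var}\{(f-f')(\widetilde W_1)\}>0.
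$$
By (U), the maximizer is almost surely unique. Since $T$ is injective on functions with integral zero, so is $V$.

*Convergence.* Put
$$
\mathbb G_N=N^{1/2}(\mu_{P_N}-Tp),\qquad \mathcal V_N=\{N^{1/2}(q_\theta-p):\theta\in\Theta\},\qquad V_N=N^{1/2}(q_{\widehat\theta_N}-p).
$$
Then $V_N$ minimizes $\|\mathbb G_N-Tv\|_{\mathcal H}$ over the compact set $\mathcal V_N\subset\mathcal K$. The central limit theorem in the separable space $\mathcal H$ gives $\mathbb G_N\to\mathbb G$ in law.

Since $0\in\mathcal V_N$, we have $\|V_N\|_g\le C_0\|TV_N\|_{\mathcal H}\le2C_0\|\mathbb G_N\|_{\mathcal H}$. Closed bounded subsets of $\mathcal K$ are compact by Lemma 1(a). Hence $(\mathbb G_N,V_N)$ is tight in the Polish space $\mathcal H\times\mathcal K$.

Along any weakly convergent subsequence, take Skorokhod versions converging almost surely to $(\mathbb G,V')$. They retain the minimizing property, since it defines a closed subset of $\mathcal H\times\mathcal K$. By definition of the tangent cone, $V'\in\mathcal C_p$. For each $w\in\mathcal C_p$, Lemma 1(b) gives $w_N\in\mathcal V_N$ with $w_N\to w$. Passing to the limit in
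$$
\|\mathbb G_N-TV_N\|_{\mathcal H}\le\|\mathbb G_N-Tw_N\|_{\mathcal H}
$$
shows that $V'$ is a minimizer over $\mathcal C_p$. Thus $V'=V$ almost surely, and the whole sequence converges in law.

*The regular case.* Here $H_{ab}=2\langle T\dot q_a,T\dot q_b\rangle_{\mathcal H}$, so the $\dot q_a$ are linearly independent. By compactness and uniqueness of $\theta^\star$, $q_\theta\to p$ forces $\theta\to\theta^\star$. Also $q_\theta-p=\dot q^{\mathrm T}(\theta-\theta^\star)+O(|\theta-\theta^\star|^2)$ in $B$. Hence $\mathcal C_p$ is the span of the $\dot q_a$, and $N^{1/2}(\widehat\theta_N-\theta^\star)$ converges in law to the coefficient vector of $V$. The normal equations identify this vector as $2H^{-1}\langle T\dot q,\mathbb G\rangle_{\mathcal H}$, which has the stated law. ∎

### Proof of Theorem 4

*The model.* Since Assumption 2 fails, there is a nonzero compactly supported $b\in C^M(\mathbb R)$ with $b\ge0$ (Hörmander, 1990, Theorems 1.3.5 and 1.3.8). Translate it so that the least point of its support is zero, and set
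$$
s(t)=\int_{-\infty}^t(t-u)b(u)\,du.
$$
Then $s\in C^M$, it vanishes on $(-\infty,0]$, and it is strictly increasing on $[0,\infty)$. Scale it so that $s(2)=1$. For frequencies $\omega_j\ge1$ chosen below, put
$$
q_\theta(x)=\phi(x)\Big\{1+\sum_{j\ge1}2^{-j-1}s(\theta-1/j)\sin(\omega_jx)\Big\},\qquad -1<\theta<2 .
$$
These are probability densities. They satisfy (1) with $g=C\phi$, whatever the frequencies.

*Separation before noise.* For $\omega,\omega'\ge1$,
$$
\int\phi(x)\sin(\omega x)\sin(\omega'x)\,dx=\tfrac12\{e^{-(\omega-\omega')^2/2}-e^{-(\omega+\omega')^2/2}\}.
$$
This is nonnegative, and it is at least $1/4$ if $\omega=\omega'$. For $\theta<\theta'$ in $[0,1]$, we have $q_{\theta'}-q_\theta=\phi\sum_jc_j\sin(\omega_j\,\cdot)$, with all $c_j\ge0$ and some $c_j>0$. Integrating against $\sin(\omega_jx)$ gives $\|q_{\theta'}-q_\theta\|_1\ge c_j/4$ for each $j$. Hence the model is identifiable. Taking $j=n+1$ gives
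$$
\|q_{1/n}-q_0\|_1\ge\delta_n:=2^{-n-4}s\{1/n-1/(n+1)\}>0 .
$$
The numbers $\delta_n$ do not depend on the frequencies.

*Closeness after noise.* Choose positive integers $L_1<L_2<\cdots$ such that $\epsilon_N\le\delta_n/4$ for all $N\ge L_n$. As $\omega\to\infty$, the function $\{\phi\sin(\omega\,\cdot)\}*m$ tends to zero pointwise by the Riemann–Lebesgue lemma. It is dominated by $\phi*m$, so it also tends to zero in $L^1$. Choose $\omega_j$ so that its $L^1$ norm is at most $1/L_j$. Only terms with $j>n$ occur in $q_{1/n}-q_0$, so
$$
\|(q_{1/n}-q_0)*m\|_1\le1/L_{n+1}.
$$

For $L_n\le N<L_{n+1}$, the laws $Q_0$ and $Q_1$ of the sample under $\theta=0$ and $\theta=1/n$ therefore satisfy $\|Q_0-Q_1\|_1\le1$. For any estimator,
$$
E_0\|\widehat q-q_0\|_1+E_{1/n}\|\widehat q-q_{1/n}\|_1\ge\delta_n\int\min(dQ_0,dQ_1)\ge\delta_n/2 .
$$
One of the two risks is thus at least $\delta_n/4\ge\epsilon_N$. ∎

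### Proof of Lemma 2

For $v\in\mathcal S$, the function $\varphi_v$ is real-analytic and not identically zero, and $\varphi_v(0)=0$. Hence $v_\alpha\ne0$ for some $\alpha\ne0$. The relatively open sets
$$
\mathcal S_j=\{v\in\mathcal S:v_\alpha\ne0\text{ for some }1\le|\alpha|\le j\}
$$
increase with $j$ and cover $\mathcal S$, so one of them equals $\mathcal S$. By continuity and compactness, (2) holds with $j$ in place of $r$ if and only if $\mathcal S_j=\mathcal S$. ∎

The minimality of $r$ also shows that
$$
\text{some }v^\circ\in\mathcal S\text{ has }v^\circ_\alpha=0\text{ for all }|\alpha|<r. \tag{S2}
$$

### Proof of Theorem 5

All constants in this proof depend only on the model. Let $\Lambda=\mathcal N(0,I_d)$. For $l\ge1$, define
$$
\Psi_l(v)^2=\sum_{1\le|\alpha|\le r}l^{-2|\alpha|}v_\alpha^2 .
$$
By (2), $\Psi_l(v)\ge c\,l^{-r}\|v\|_g$ on $\mathcal K$. Put $R(u)=e^{\mathrm iu}-\sum_{j=0}^r(\mathrm iu)^j/j!$, so that $|R(u)|\le|u|^{r+1}$ for real $u$. For $v\in\mathcal K$,
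$$
\varphi_v(s/l)=\sum_{1\le|\alpha|\le r}l^{-|\alpha|}v_\alpha\frac{(\mathrm is)^\alpha}{\alpha!}+\int R(s^{\mathrm T}x/l)\,v(x)\,dx. \tag{S3}
$$

*Step 1: low frequencies.* We claim that
$$
\int_{|s|\le1/2}|\varphi_v(s/l)|^2\,d\Lambda(s)\ge c\,\Psi_l(v)^2\qquad(v\in\mathcal K,\ l\ge1). \tag{S4}
$$
By homogeneity, take $v\in\mathcal S$. All norms on polynomials of degree at most $r$ are equivalent. Hence the polynomial in (S3) has $L^2(\Lambda)$ norm at least $c\Psi_l(v)$ on $\{|s|\le1/2\}$. The remainder there is at most $Cl^{-r-1}\le C'l^{-1}\Psi_l(v)$. This proves (S4) for $l$ above some $l_0$.

On the compact set $\mathcal S\times[1,l_0]$, the left side of (S4) is continuous, and it is positive because $\varphi_v$ is analytic and nonzero. Since $\Psi_l(v)$ is bounded there, (S4) follows.

*Step 2: the basic inequality.* Put $\varphi_i(s)=\varphi_{m_i}(s/l_i)$. For $|s|\le1/2$,
$$
|\varphi_i(s)|\ge E\cos(s^{\mathrm T}U_i/l_i)\ge\tfrac34\cos(1/2)-\tfrac14\ge\tfrac13 .
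$$
Let $e_i(s)=\exp(\mathrm is^{\mathrm T}\widetilde W_i/l_i)-E\exp(\mathrm is^{\mathrm T}\widetilde W_i/l_i)$. Since $k_i(x,y)=\int e^{\mathrm is^{\mathrm T}(x-y)/l_i}\,d\Lambda(s)$, the objective at $\theta$ equals
$$
\sum_i\int|e_i(s)-\varphi_i(s)\varphi_{q_\theta-q_{\theta^\star}}(s/l_i)|^2\,d\Lambda(s).
$$
Write $v=q_{\widetilde\theta_N}-q_{\theta^\star}$ and $D=D_N(\widetilde\theta_N,\theta^\star)$, so that $D^2=\sum_i\Psi_{l_i}(v)^2$. Put $b_i=\overline{e_i}\,\varphi_i$. Comparing the objective at $\widetilde\theta_N$ and at $\theta^\star$, and using (S4), gives
$$
cD^2\le\sum_i\int|\varphi_i(s)\varphi_v(s/l_i)|^2\,d\Lambda(s)\le2\sum_i\operatorname{Re}\int b_i(s)\varphi_v(s/l_i)\,d\Lambda(s). \tag{S5}
$$

*Step 3: the stochastic term.* By (S3), the last sum in (S5) equals $\sum_{1\le|\alpha|\le r}v_\alpha Y_\alpha+\int v(x)Y(x)\,dx$, where
$$
Y_\alpha=\sum_il_i^{-|\alpha|}\operatorname{Re}\int b_i(s)\frac{(\mathrm is)^\alpha}{\alpha!}\,d\Lambda(s),\qquad Y(x)=\sum_i\operatorname{Re}\int b_i(s)R(s^{\mathrm T}x/l_i)\,d\Lambda(s).
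$$
These variables do not depend on $v$. The $b_i$ are independent, centred and bounded by two. The $i$th summand of $Y_\alpha$ is bounded by $Cl_i^{-|\alpha|}$. The $i$th summand of $Y$ has norm at most $Cl_i^{-r-1}\le Cl_i^{-r}$ in $L^2(g\,dx)$.

By (H) and a union bound over a fixed number of events, with probability at least $1-\gamma$,
$$
|Y_\alpha|\le C\lambda_\gamma N_{|\alpha|}^{1/2}\quad(1\le|\alpha|\le r),\qquad\|Y\|_{L^2(g\,dx)}\le C\lambda_\gamma N_r^{1/2}.
$$
On this event, $|\sum_\alpha v_\alpha Y_\alpha|\le C\lambda_\gamma D$. Since $N_j\ge N_r$ for $j\le r$, (2) gives $N_r^{1/2}\|v\|_g\le CD$. Therefore
$$
\Big|\int vY\Big|\le\|v\|_g\,\|g\|_1^{1/2}\,\|Y\|_{L^2(g\,dx)}\le C\lambda_\gamma D.
$$
Now (S5) yields $D\le C\lambda_\gamma$, and both claims follow. ∎

### Proof of Theorem 6

Markov's inequality shows that the $l_i$ satisfy $\mathrm{pr}(|U_i|\le l_i)\ge3/4$. Let $\phi_\sigma$ denote $\mathcal N(0,\sigma^2I_d)$, and put $l=\max(1,2d^{1/2}\sigma)$ and $v=q_{\theta'}-q_\theta$. We first show that, for every $\sigma$ permitted by the hypotheses,
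$$
\chi^2(q_{\theta'}*\phi_\sigma\,\|\,q_\theta*\phi_\sigma)\le C\,\Psi_l(v)^2. \tag{S6}
$$
The argument follows the moment expansion used by Wu and Yang (2020).

Let $\sigma\ge\sigma_0$. Let $b$ be the mean of $q_\theta$, and let $w=\int|x-b|^2q_\theta(x)\,dx$. Both are bounded uniformly in $\theta$. Jensen's inequality gives $(q_\theta*\phi_\sigma)(y)\ge\phi_\sigma(y-b)e^{-w/(2\sigma^2)}$. Hence the left side of (S6) is at most
$$
C\int\frac{(v*\phi_\sigma)(y)^2}{\phi_\sigma(y-b)}\,dy=C\iint v(x)v(x')\exp\{(x-b)^{\mathrm T}(x'-b)/\sigma^2\}\,dx\,dx' .
$$
Expand the exponential to order $r$. The polynomial part contributes
$$
\sum_{1\le|\alpha|\le r}\frac{\sigma^{-2|\alpha|}}{\alpha!}\Big\{\int(x-b)^\alpha v(x)\,dx\Big\}^2\le C\Psi_\sigma(v)^2 .
$$
Here we used $\sigma\ge1$ and the fact that each integral is a bounded linear combination of the $v_\beta$ with $1\le|\beta|\le|\alpha|$. The remainder contributes at most
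$$
\sigma^{-2r-2}\|v\|_g^2\Big\{\int|x-b|^{r+1}e^{|x-b|^2/(2\sigma^2)}g(x)\,dx\Big\}^2\le C\sigma^{-2r}\|v\|_g^2\le C\Psi_\sigma(v)^2,
$$
because $|x-b|^2/(2\sigma^2)\le a|x|^2/2+|b|^2$. Since $\Psi_\sigma\le C\Psi_l$, this proves (S6) for $\sigma\ge\sigma_0$.

If $\sigma<\sigma_0$, the second alternative in the hypothesis applies. By data processing, the left side of (S6) is at most $\int v^2/q_\theta\le C\|v\|_g^2$. This is at most $C\Psi_l(v)^2$, because $l$ is bounded.

*Part (a).* Summing (S6) over the observations shows that the Kullback–Leibler divergence between the two laws of the sample is at most $CD_N(\theta,\theta')^2$. The Bretagnolle–Huber inequality states that $Q(E)+Q'(E^c)\ge\frac12\exp\{-\mathrm{KL}(Q'\|Q)\}$ for every event $E$. Apply it to the event
$$
\rho\{\widehat\psi,\psi(\theta)\}\ge\tfrac12\rho\{\psi(\theta),\psi(\theta')\},
$$
and use the triangle inequality on its complement.

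*Part (b).* The upper bound follows from Theorem 5. For the lower bound, fix $\sigma$. By (S2), there is $v=q_{\theta'}-q_\theta\ne0$ with $|v_\alpha|\le\sigma^{-r}\|v\|_g$ for all $|\alpha|<r$. Then
$$
D_N(\theta,\theta')^2\le CN\sigma^{-2r}\|v\|_g^2.
$$
Take $N=\lceil4\sigma^{2r}/\|v\|_g^2\rceil$. Since $\|v\|_g\le2$, we have $N\le8\sigma^{2r}/\|v\|_g^2$, and so $D_N(\theta,\theta')\le C$. Part (a) gives $R_N(\sigma)\ge c\|v\|_1$. Finally, $\|\cdot\|_1$ has a positive minimum on $\mathcal S$, so $\|v\|_1\ge c\|v\|_g\ge c\sigma^rN^{-1/2}$. ∎

### Proof of Proposition 1

We adapt the sign-change argument of Kalai et al. (2010). They show that a nontrivial linear combination of $n$ univariate normal densities with distinct variances has at most $2(n-1)$ zeros. By perturbing the variances, any combination of $n$ normal densities has at most $2(n-1)$ sign changes.

Let $v\in\mathcal S$ be the limit of normalized secants $v_n$. Since $\varphi_v\not\equiv0$, there is a unit vector $e$ such that the image $w$ of $v$ under $x\mapsto e^{\mathrm T}x$ is nonzero. The images $w_n$ of the $v_n$ converge to $w$ in $L^1$, and each is a combination of at most $2J$ normal densities. Hence there are polynomials $Q_n$ of degree at most $4J-2$, with coefficient vectors of norm one, such that $Q_nw_n\ge0$.

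Along a subsequence, $Q_n\to Q\ne0$ and $w_n\to w$ almost everywhere. Thus $Qw\ge0$, and $Qw$ is not almost everywhere zero. It follows that $\int Q(e^{\mathrm T}x)v(x)\,dx>0$. Since $\int v=0$, we have $v\in\mathcal S_{4J-2}$. ∎

## References

Alberti, G. S., Poletti, D., Sanna, S., and Santacesaria, M. (2026). Analytic inverse problems with finitely many random measurements. arXiv:2608.14324.

arXiv:2612.46005. Separation-dependent minimax rates for finite location-scale Gaussian mixtures. Preprint.

Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. *Proceedings of FOCS*.

Bierstone, E. and Milman, P. D. (2004). Resolution of singularities in Denjoy–Carleman classes. *Selecta Mathematica*, **10**, 1–28.

Briol, F.-X., Barp, A., Duncan, A. B., and Girolami, M. (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.

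Cârstea, C. I. (2026). Hölder stability from exact uniqueness for finite-dimensional analytic inverse problems. arXiv:2605.06354.

Chérief-Abdellatif, B.-E. and Alquier, P. (2022). Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. *Bernoulli*, **28**, 181–213.

Chernoff, H. (1954). On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, **25**, 573–578.

Delaigle, A. and Meister, A. (2008). Density estimation with heteroscedastic error. *Bernoulli*, **14**, 562–579.

Doss, N., Wu, Y., Yang, P., and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Annals of Statistics*, **51**, 62–95.

Drton, M. (2009). Likelihood ratio tests and singularities. *Annals of Statistics*, **37**, 979–1012.

Farahi, A. and Vashistha, R. (2026). Don't match the noise: distribution matching under unknown measurement error with an audit sample. arXiv:2611.14749.

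Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, **46**, 2844–2870.

Ho, N. and Nguyen, X. (2016). Convergence rates of parameter estimation for some weakly identifiable finite mixtures. *Annals of Statistics*, **44**, 2726–2755.

Hörmander, L. (1990). *The Analysis of Linear Partial Differential Operators I*, 2nd edition. Springer.

Kalai, A. T., Moitra, A., and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *Proceedings of STOC*.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics*, **18**, 191–219.

Le, D., Pham, T., Rinaldo, A., and Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.

Meister, A. (2007). Deconvolving compactly supported densities. *Mathematical Methods of Statistics*, **16**, 63–76.

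Vashistha, R., Phillips, J. M., Sarkar, A., and Farahi, A. (2026a). Simulation-based inference with convolutional maximum mean discrepancy for noisy data. arXiv:2604.12022.

Vashistha, R., Sarkar, A., and Farahi, A. (2026b). Nonparametric deconvolution and denoising using simulation based inference. arXiv:2606.21907.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press.

Wei, Y., Mukherjee, S., and Nguyen, X. (2023). Minimum $\Phi$-distance estimators for finite mixing measures. Preprint.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, **48**, 1981–2007.

Yatracos, Y. G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, **13**, 768–774.
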